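# Lévy Dynamics on the Coexistence Subspace of an Evolutionary Game in a Persistent Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Moran model of $N$ individuals in which specialists compete with generalists whose fitnesses are mixtures of theirs. The environment is redrawn at a fixed rate $\nu$ per generation. We allow any number of environments if each specialist reproduces in only one of them, and two environments if all fitnesses are positive. Competition conserves one coordinate for each generalist, and we determine how demographic noise moves these coordinates. The answer changes when an explicit multiple $\kappa$ of $\nu$ crosses $1$. For $\kappa>1$ and $\kappa=1$ the coordinates converge, until they leave a bounded set, to explicit diffusions on the time scales $N$ and $N/\log N$. For $\kappa<1$ the time scale is $N^\kappa$ and, once a negligible set of times is removed, the limit is a time-changed pure jump Lévy process, killed at the first extinction. In the three species model of Popovic and Peuckert, when both environments have probability above $1/4$, the generalist fixes with probability tending to one if and only if $\kappa\le1$.

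## 1 Introduction

When a generalist's fitness is an average of the fitnesses of specialists, selection cannot decide between the generalist and a suitable mixture of specialists. In a finite population the decision falls to demographic noise. Popovic and Peuckert (2018) studied this in a Moran model with two specialists and one generalist, drawing the environment independently at every birth. They used the theorem of Katzenberger (1991) to reduce the model to a diffusion on a line of coexistence equilibria.

Reductions of this kind are now a standard tool (Parsons and Rogers 2017; Adeosun and Pfaffelhuber 2026). Nunn, Ortgiese and Rogers (2026) apply one to the Hawk–Dove game. They find that noise favours the mixed strategy but leaves its fixation probability bounded away from one, in agreement with simulations of Bergstrom and Godfrey-Smith (1998).

Real environments last for many births. Popovic and Peuckert left open what happens when the environment fluctuates on a scale of $N$ to $N^2$ births, and noted that their method does not reach this range. The population then has no equilibrium to stay near. With switching on the scale of a generation, its large population limit is a randomly switched differential equation (Guillin, Personne and Strickler 2019), as in the lottery models of Chesson and Warner (1981). Unfavourable spells can then cause extinction after a power of $N$ generations. This was found for two species by Danino, Kessler and Shnerb (2018), and proved at the level of the exponent for epidemics by Prodhomme and Strickler (2021). These results do not describe the slow motion of a community that has neutral directions.

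Here we find this motion when the state of the environment persists for a time of the order of a generation. We assume an exact linear trade-off, and either pure specialists or two environments. If the environment changes quickly enough, the motion is a diffusion governed by harmonic means of the species frequencies. Below a critical rate it consists of jumps. Each jump is a bottleneck in which one specialist falls to a few individuals and then recovers. We identify the limit as a time-changed Lévy process and obtain from it the law of the first extinction time. To our knowledge such a limit has not appeared before for a coexistence subspace.

For the three species model with $1/4<q<3/4$, where $q$ is the probability of one of the environments, we show that the same threshold separates a random outcome from the certain victory of the generalist. We also find the outcome when the environment persists for a growing number of generations, unless that number is of order $\log N$.

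## 2 Evolutionary Game in a Persistent Environment

### 2.1 Individual based model

There are $K\ge2$ environmental states $\omega$, $K$ specialists (indexed by $k,l$) and $d\ge1$ generalists (indexed by $i$). The index $j$ runs over all species. Species $j$ has fitness $g_{j\omega}$ in state $\omega$, and $g_j=(g_{j\omega})_\omega$ is a probability vector. The trade-off is linear:
$$g_i=\sum_k a_{ik}g_k,\qquad \sum_k a_{ik}=1,\qquad \alpha:=\min_{i,k}a_{ik}>0. \tag{1}$$
The environment $\omega_t$ is redrawn at rate $\nu$ from the law $p=\sum_kq_kg_k$, where $q_k>0$ and $\sum_kq_k=1$. We write $Q$ for its generator. Throughout we assume one of the following.

- **(P) Pure specialists.** $K$ is arbitrary and $g_{k\omega}=1_{k=\omega}$.
- **(I) Imperfect specialists.** $K=2$, $g_1\ne g_2$, and all $g_{k\omega}>0$.

The species counts are $X=(X_j)$, with $\sum_jX_j=N$, and the frequencies are $x=X/N$. Each individual dies at rate $1$ and is replaced by the offspring of a parent chosen in proportion to current fitness. With
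$$\bar g_\omega=\sum_jx_jg_{j\omega},\qquad \beta_j=g_{j\omega}/\bar g_\omega,$$
the jump $X\to X+\delta_j-\delta_{j'}$ has rate $\beta_jx_jX_{j'}$. No replacement occurs while $\bar g_\omega=0$. Time is measured in generations of $N$ births. The initial frequencies are deterministic and converge to a point with positive entries. We denote the time of the first extinction by $\tau^e$.

The model of Popovic and Peuckert has the fitnesses of case (P) with $K=2$, $d=1$ and $a=(\frac12,\frac12)$.

### 2.2 Short time dynamics

On bounded time intervals the frequencies follow the switched equation $\dot x_j=x_j(\beta_j-1)$ as $N\to\infty$ (Kurtz 1978). Define
$$u_i(x)=\log x_i-\sum_ka_{ik}\log x_k. \tag{2}$$
Logarithmic invariants of this form are classical for replicator equations and are also used by Nunn, Ortgiese and Rogers (2026). We call the level sets of $u$ *leaves*. A leaf is parametrised by positive probability vectors $y\in\mathbb R^K$ through
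$$x_k=\frac{y_k}{Z_u},\qquad x_i=\frac{e^{u_i}\prod_ky_k^{a_{ik}}}{Z_u},\qquad Z_u=1+\sum_ie^{u_i}\prod_ky_k^{a_{ik}}.$$

**Proposition 1.** *The switched equation conserves $u$. On each leaf the process $(x,\omega)$ has a unique invariant law $\pi_u$. If $y$ is Dirichlet with parameters $(\nu q_1,\dots,\nu q_K)$, then*
$$\pi_u(h)=\frac1{\Phi(u)}\,\mathbb E\Big[Z_u^{-\nu}\sum_\omega\bar g_\omega\,h(x,\omega)\Big],\qquad \Phi(u)=\mathbb E[Z_u^{-\nu}]. \tag{3}$$

The laws $\pi_u$, $u\in\mathbb R^d$, take the place of the coexistence equilibria. Their $x$-marginals have the form of the conjugate priors of Diaconis and Ylvisaker (1979). Dirichlet laws also arise for replicator dynamics driven by white noise (Hofbauer and Imhof 2009).

### 2.3 Long time coexistence: diffusion or jumps

Demographic noise in $\log x_j$ has variance of order $1/(Nx_j)$. By (3), $\pi_u(1/x_k)$ is finite exactly when $\nu q_k>1$. We therefore set
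$$\kappa=\nu\min_kq_k,\qquad \mathcal V=\{k:\nu q_k=\kappa\},\qquad t_N=\begin{cases}N,&\kappa>1,\\ N/\log N,&\kappa=1,\\ N^\kappa,&\kappa<1.\end{cases}$$
The set $\mathcal V$ contains the most vulnerable specialists.

For $\theta\in\mathbb C^d$ put $s_i=\theta_i$ and $s_k=-\sum_i\theta_ia_{ik}$. Then
$$e^{\theta\cdot u}=\prod_jX_j^{s_j},\qquad \sum_js_j=0,\qquad \sum_j\beta_js_j=0. \tag{4}$$
The limit process $U$ starts at the limit $u_0$ of the initial values of $u$. Its generator maps $e^{\theta\cdot u}$ to $\Lambda(u,\theta)e^{\theta\cdot u}$, with $\Lambda$ given below.

For $\kappa>1$, $U$ is the diffusion with
$$\Lambda(u,\theta)=\sum_js_j(s_j-1)\,\pi_u(1/x_j). \tag{5}$$

For $\kappa=1$ let $\Psi(s)=s(s-1)$, and for $\kappa<1$ let
$$\Psi(s)=-\Gamma(1-\kappa)\,\frac{\Gamma(1+s)\,\Gamma(1+\kappa-s)}{\Gamma(1-s)\,\Gamma(1-\kappa+s)}. \tag{6}$$
The first is the Laplace exponent of a Brownian motion with drift. The second is a multiple of the exponent of the hypergeometric Lévy process with parameters $(0,\kappa,1-\kappa,\kappa)$ (Kuznetsov and Pardo 2013). It describes a pure jump process killed at rate $\Gamma(1+\kappa)$.

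For $k\in\mathcal V$ put $c_k=1$ in case (P). In case (I), with $l$ the other specialist, put
$$c_k=\sum_\omega g_{l\omega}\,\mathbb E_\omega[I^{\kappa-1}],\qquad I=\int_0^\infty e^{-\int_0^t(b_{\omega_r}-1)\,dr}dt,\qquad b_\omega=\frac{g_{k\omega}}{g_{l\omega}}. \tag{7}$$

Let $\eta^k$, $k\in\mathcal V$, be independent Lévy processes with exponents $c_k\Psi$. Let $\zeta$ be the first of their killing times, and let $\xi_i(t)=u_{0,i}-\sum_{k\in\mathcal V}a_{ik}\eta^k_t$. For $\kappa\le1$ we define $U$ by
$$U_{\Sigma(t)}=\xi(t),\qquad \Sigma(t)=B(\kappa,\nu-\kappa)\int_0^t\Phi(\xi(r))\,dr,\qquad t<\zeta, \tag{8}$$
where $B$ is the Beta function. From time $\Sigma(\zeta)$ on, $U$ is at an isolated cemetery point $\dagger$. Thus
$$\Lambda(u,\theta)=\frac{\sum_{k\in\mathcal V}c_k\Psi(s_k)}{B(\kappa,\nu-\kappa)\,\Phi(u)}. \tag{9}$$

Let $U^N_t=u(x_{t\,t_N})$, with $u=\dagger$ when a species is missing. We write $|u|=\max_i|u_i|$. Convergence of processes is in distribution in the Skorokhod space $D([0,\infty),\mathbb R^d\cup\{\dagger\})$.

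**Theorem 1.** *Assume (P) or (I), fix $\nu$, and let $N\to\infty$.*

*(a) Let $\kappa\ge1$ and $R>|u_0|$. Then $U^N$, stopped on leaving $\{|u|<R\}$, converges to $U$ stopped in the same way.*

*(b) Let $\kappa<1$. Delete from the time axis those times before $\tau^e$ at which some species has fewer than $\sqrt N$ individuals. Let $\hat U^N$ be the process obtained from $U^N$ by this deletion. The total deleted time is $o(N^\kappa)$ in probability, and*
$$\big(\hat U^N,\ \tau^e/N^\kappa\big)\Longrightarrow\Big(U,\ B(\kappa,\nu-\kappa)\int_0^\zeta\Phi(\xi(r))\,dr\Big).$$
*Moreover $\sup_{t<\tau^e}|u(x_t)|$ is tight, and the first species lost belongs to $\mathcal V$ with probability tending to one.*

The deletion in (b) turns each bottleneck into a single jump. It is the trace construction familiar from metastability (Beltrán and Landim 2010).

The jumps have a simple informal explanation in case (P). While state $k$ is absent, specialist $k$ declines like $e^{-t}$. An absence of length $\log N$ occurs about once in $N^{\nu q_k}$ generations. It leaves a Poisson number of survivors, with mean $1/t$ say, and each of them then founds a Yule family. Compared with its deterministic trajectory, the specialist returns multiplied by a factor $W$ for which $\mathbb E[W^s;W>0]$ equals
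$$G(t)=\sum_{n\ge1}e^{-1/t}\,\frac{t^{s-n}}{n!}\,\frac{\Gamma(n+s)}{\Gamma(n)}. \tag{10}$$
The generalists remain numerous throughout, so $u_i$ jumps by $-a_{ik}\log W$.

The proof does not follow individual bottlenecks. It rests on an exact generator identity for ratios of Gamma functions, and on a correction of these functions that accounts for all bottlenecks at once.

### 2.4 Probabilities of fixation

Consider now the model of Popovic and Peuckert, with specialists $C,H$, generalist $M$, and states **c**, **h** of probabilities $q,1-q$. Here $u=\log(M/\sqrt{CH})$ and $\kappa=\nu\min(q,1-q)$. For $\kappa>1$ let
$$v_M(u)=\pi_u(1/x_M),\qquad v_S(u)=\pi_u(1/x_C+1/x_H),\qquad S'(u)=\exp\int_0^u\frac{4v_M-2v_S}{4v_M+v_S}.$$
By (3), $v_M$ and $v_S$ are ratios of one-dimensional integrals.

**Theorem 2.** *Let $1/4<q<3/4$, and let $p^f_M$ be the probability that $M$ fixes.*

*(a) If $\nu$ is fixed and $\kappa>1$, then*
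$$p^f_M\to\int_{-\infty}^{u_0}S'\Big/\int_{-\infty}^{\infty}S'\ \in(0,1).$$

*(b) If $\nu$ is fixed and $\kappa\le1$, then $p^f_M\to1$. The same holds if $\nu=\nu_N\to0$ and $\nu_N\log N\to\infty$.*

*(c) If $\nu_N\log N\to0$, the specialist of the initial state fixes with probability tending to one.*

For $q=\frac12$ a spell of either state lasts $1/\kappa$ lifetimes on average. At fixed $\nu$, the generalist is therefore certain to win exactly when the mean spell lasts at least one lifetime, however small its initial frequency. The restriction on $q$ enters only in the contest between $M$ and the last specialist.

## 3 Discussion

In these models the diffusion approximation on the scale of $N$ generations holds when the stationary harmonic mean frequency of every species is positive. When $\kappa<1$, rare bottlenecks outweigh the noise accumulated at all other times. The reduction to the coordinates $u$ remains valid, but its time scale and the nature of its limit both change. Case (I) shows that this is not an artefact of zero fitnesses: imperfect specialists change only the speeds $c_k$.

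The generalist benefits because its frequency behaves like a geometric mean of the specialist frequencies. In the three species model it still has of order $\sqrt N$ individuals when a specialist is down to one.

We have not treated imperfect specialists in three or more environments, or switching between two non-degenerate distributions of the state. For $\kappa\ge1$ we have not proved convergence of the extinction time. Theorem 2 leaves open the case where $\nu_N$ is of order $1/\log N$, and the values of $q$ outside $(1/4,3/4)$.

## 4 Appendix: Proofs

Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and constants written $c>0$, may depend on the parameters and on $R,T,\theta$. They do not depend on $N$ or on the state. We always take $N$ large.

### 4.1 Proof of Proposition 1

Since $\frac d{dt}\log x_j=\beta_j-1\ge-1$, the process stays in the open simplex, and (1) gives $\dot u=0$.

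Parametrise a leaf by $\lambda\in\mathbb R^K/\mathbb R\mathbf 1$, with $y_k\propto e^{\lambda_k}$. In state $\omega$ the velocity of $\lambda$ is $(g_{k\omega})_k/\bar g_\omega$. If $D_\omega$ is the derivative along $(g_{k\omega})_k$, the generator is $\mathcal L^0=\bar g_\omega^{-1}D_\omega+Q$.

Put $\varrho=\prod_kx_k^{\nu q_k}$. From $D_\omega\log x_k=g_{k\omega}-\bar g_\omega$ we get $D_\omega\varrho=\nu(p_\omega-\bar g_\omega)\varrho$. Since $\sum_\omega\bar g_\omega=1$, it follows that
$$\sum_\omega\bar g_\omega\varrho\,\mathcal L^0f(\cdot,\omega)=\sum_\omega D_\omega\big(\varrho f(\cdot,\omega)\big). \tag{11}$$
Now $\varrho\,d\lambda=Z_u^{-\nu}\prod_ky_k^{\nu q_k-1}dy$, so $\pi_u$ is the normalisation of $\bar g_\omega\varrho\,d\lambda$. By (11), $\pi_u(\mathcal L^0f)=0$ for all smooth compactly supported $f$. The martingale problem for $\mathcal L^0$ is well posed, because the flows are smooth and do not explode. By Echeverría's theorem (Ethier and Kurtz 1986, Theorem 4.9.17), a probability measure that annihilates all these $\mathcal L^0f$ is invariant.

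For uniqueness, note that the $K$ vectors $(g_{k\omega})_k$ form a basis of $\mathbb R^K$ with sum $\mathbf 1$. Their open positive cone therefore projects onto $\mathbb R^K/\mathbb R\mathbf 1$. Observe the process at an independent exponential time, on the event that the environment is redrawn exactly $K$ times, to the states $1,\dots,K$ in order. Since $1/\bar g_\omega\ge1$, the last $K$ holding times give the displacement a positive density on the whole cone. Every invariant law thus has a component with positive density on the leaf times $\{K\}$. No two invariant laws are mutually singular, so there is only one. ∎

### 4.2 An exact identity

The generator of $(X,\omega)$ is $\mathcal L=\mathcal L^\omega+Q$, where $\mathcal L^\omega$ acts on $X$. Write $\nabla_j^\pm F(X)=F(X\pm\delta_j)-F(X)$. Let
$$\mathcal BF(Y)=\sum_j\beta_jY_j\nabla_j^+F(Y),$$
with the $\beta_j$ frozen at their values at $(X,\omega)$. Split each replacement into a death followed by a birth. The dying individual can be the parent, and separating this possibility gives
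$$\mathcal L^\omega F(X)=\sum_jx_j\,\mathcal BF(X-\delta_j)+\sum_j(1-\beta_j/N)\,X_j\nabla_j^-F(X). \tag{12}$$
Note that $0\le\beta_j/N\le1/X_j$.

For $\operatorname{Re}s>-1$ let $\phi_s(m)=\Gamma(m+s)/\Gamma(m)$, with $\phi_s(0)=0$. These are the moments of the Gamma limit of a Yule process (Kendall 1966). They satisfy $\phi_s(m)=m^s(1+O(1/m))$ and
$$m\nabla^+\phi_s=s\phi_s,\qquad (m\nabla^-+s)\phi_s=\varepsilon_s\phi_s,\qquad \varepsilon_s(m)=\frac{s(s-1)}{m+s-1}, \tag{13}$$
where $\varepsilon_s(1)=s-1$, also for $s=0$.

Put $\phi(X)=\prod_j\phi_{s_j}(X_j)$. By (4) we have $\mathcal B\phi=0$. Hence, whenever all species are present,
$$\mathcal L\phi=\phi\sum_j(1-\beta_j/N)\,\varepsilon_{s_j}(X_j). \tag{14}$$

We also use $\chi_\gamma(m)=\Gamma(m+1)/\Gamma(m+1+\gamma)$. For $\gamma>0$ this is of order $(m+1)^{-\gamma}$, uniformly for bounded $\gamma$. For $m\ge1$,
$$m\nabla^-\chi_\gamma=\gamma\chi_\gamma,\qquad m\nabla^+\chi_\gamma=-\frac{\gamma m}{m+1+\gamma}\chi_\gamma.$$
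The count $X_j$ goes up at rate $\beta_jX_j(1-x_j)$ and down at rate $X_j(1-\beta_jx_j)$. So for $X_j\ge1$,
$$\gamma(1-\beta_j)\le\frac{\mathcal L^\omega\chi_\gamma(X_j)}{\chi_\gamma(X_j)}\le\gamma\Big(1-\frac{\beta_jX_j}{X_j+1+\gamma}\Big). \tag{15}$$

### 4.3 Time spent near the boundary

If $\max_iu_i\le R$, then (2) gives the first two of the bounds
$$x_i\lesssim\min_kx_k^\alpha,\qquad \max_kx_k\gtrsim1,\qquad x_i\gtrsim\min_kx_k^{1-\alpha}. \tag{16}$$
The third follows from the second when $|u|\le R$. Let $w_k=1_{\omega=k}$ in case (P), and $w_k=x_k^\alpha$ in case (I).

**Lemma 1.** *Let $\sigma$ be a stopping time before which all species are present and $\max_iu_i\le R$. Let $0<\gamma_k<\nu q_k$, and put $V_J=\prod_{k\in J}x_k^{-\gamma_k}$ for a set $J$ of specialists. For any initial state $x(0)$,*
$$\mathbb E\int_0^{t\wedge\sigma}V_J\lesssim t+V_J(x(0)),\qquad \mathbb E\int_0^{t\wedge\sigma}w_kx_k^{-\gamma_k-\alpha}\lesssim t+x_k(0)^{-\gamma_k}.$$

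*Proof in case (P).* Let $F=\prod_{k\in J}N^{\gamma_k}\chi_{\gamma_k}(X_k)\asymp V_J$. Let $W=F$ for $\omega\notin J$ and $W=\eta F$ for $\omega\in J$, where $\eta>0$ is small.

If $\omega\notin J$, no species in $J$ reproduces, and
$$\mathcal LW=W\sum_{k\in J}\big(\gamma_k-(1-\eta)\nu q_k\big)\le-cV_J.$$

If $\omega\in J$, then $\beta_\omega\gtrsim x_\omega^{-\alpha}$ by (16). In (12) each $\mathcal BF(X-\delta_j)$ is nonpositive, and it is at most $-c\beta_\omega F(X)$ for $j\ne\omega$. The second sum is $O(F)$. Since $x_\omega\beta_\omega\le1$, we get $\mathcal LW\le(O(1)-cx_\omega^{-\alpha})V_J$. Treating small and large $x_\omega$ separately gives
$$\mathcal LW\le-cx_\omega^{-\alpha}V_J+O(V_{J\setminus\{\omega\}}).$$
Both bounds follow from Dynkin's formula and induction on $|J|$.

*Proof in case (I).* By (16) it suffices to prove the first bound for $J=\{k\}$, and we have $\beta_k=b_\omega+O(x_k^\alpha)$. Let $A(z)=Q-z\operatorname{diag}(b_\omega-1)$. Regarding $g_l$ as a row vector,
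$$g_lA(z)=(\nu q_k-z)(g_k-g_l),\qquad \det A(z)=(b_1-1)(b_2-1)\,z\,(z-\nu q_k). \tag{17}$$
The Perron eigenvalue of $A(z)$ is convex in real $z$. It vanishes at $0$ and $\nu q_k$ and nowhere between them, so it is negative at $\gamma=\gamma_k$.

Let $r$ be the corresponding positive eigenvector, and put $W=r(\omega)N^\gamma\chi_\gamma(X_k)$. By (15), for a large constant $L$,
$$\mathcal LW\le-cW+O(1)+O(N^\gamma)1_{X_k\le L}.$$
Stopping at the first visit to $\{X_k\le L\}$ shows that this visit precedes $t\wedge\sigma$ with probability $\lesssim N^{-\gamma}(t+x_k(0)^{-\gamma})$. From any state with $X_k\le L$, species $k$ dies out within unit time with probability at least $c$. So after the first visit, the expected total time spent in $\{1\le X_k\le L\}$ is $O(1)$. Dynkin's formula now gives the bound. ∎

Let $\tau_R$ be the first time that $|u|\ge R$ or a species is lost. For fixed $T$ write $\langle h\rangle=\mathbb E\int_0^{Tt_N\wedge\tau_R}h\,dt$. Our error terms will be bounded by $\mathcal E=\sum_jX_j^{-2}$ if $\kappa>1$, and by
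$$\mathcal E=\sum_{j\notin\mathcal V}\frac1{X_j}+\sum_{k\in\mathcal V}\frac{w_k(1+|\log x_k|)}{X_k}+\sum_{k\ne l\in\mathcal V}(X_kX_l)^{-3\kappa/4}$$
if $\kappa\le1$. We claim that
$$\langle\mathcal E\rangle\to0. \tag{18}$$

For $\kappa>1$ take $1<\gamma<\min(2,\kappa)$. Then $X_j^{-2}\le N^{-\gamma}x_j^{-\gamma}$, and Lemma 1 with (16) gives $\langle\mathcal E\rangle\lesssim N^{1-\gamma}$.

For $\kappa=1$ take $\gamma=1$, and for $\kappa<1$ take $\gamma\in(\kappa,1)$ close to $\kappa$. Use $X_j^{-1}\le N^{-\gamma}x_j^{-\gamma}$, together with the third bound in (16) for the generalists. By Lemma 1 the first two sums contribute $O(t_NN^{-\gamma})$, and the third contributes $O(t_NN^{-3\kappa/2})$. Both tend to zero.

### 4.4 Test functions

Call $\theta$ *admissible* if it is purely imaginary, or if $\kappa<1$ and $\theta$ is real with all $|s_j|<\min(\frac14,1-\kappa)$.

**Lemma 2.** *For admissible $\theta$ there is a function $F_\theta(X,\omega)$, vanishing when a species is missing, with the following properties.*

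*(i) The ratio $F_\theta/e^{\theta\cdot u}$ is bounded and tends to $1$ as $\min_jX_j\to\infty$. For real $\theta$ it is bounded below by a positive constant. These bounds do not depend on $R$.*

*(ii) For $|u|\le R$ we have $\mathcal LF_\theta=t_N^{-1}e^{\theta\cdot u}h_\theta(x,\omega)+O(\mathcal E)$. Here $h_\theta$ is continuous, $\pi_u(h_\theta)=\Lambda(u,\theta)$, and $\langle|h_\theta|^{1+\epsilon}\rangle\lesssim t_N$ for some $\epsilon>0$.*

*Proof for $\kappa>1$.* Take $F_\theta=\phi$ and $h_\theta=\sum_js_j(s_j-1)/x_j$. The claims follow from (14), (16) and Lemma 1.

*Notation for $\kappa\le1$.* Let $\ell(m)=m^{-\kappa}$ if $\kappa<1$, and $\ell(m)=(\log m)/m$ if $\kappa=1$. For $k\in\mathcal V$,
$$\phi(X)\,w_k\,\ell(X_k)=t_N^{-1}e^{\theta\cdot u}w_kx_k^{-\kappa}+O(\mathcal E). \tag{19}$$
In both cases below $h_\theta=O(\sum_{k\in\mathcal V}w_kx_k^{-\kappa})$, so the moment bound in (ii) follows from Lemma 1.

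*Proof in case (P), $\kappa\le1$.* For $k\in\mathcal V$ and $s=s_k$, define $\psi$ by $\psi(0)=0$ and $(m\nabla^-+s)\psi=\kappa(\psi-\phi_s)$. Equivalently,
$$(m+\kappa-s)\psi(m)=m\psi(m-1)+\kappa\phi_s(m),$$
so $\psi(m)>0$ for real $s$ and $m\ge1$. Solving the recursion for $\psi-\phi_s$ with the help of (13) gives
$$\psi(m)-\phi_s(m)=\chi_{\kappa-s}(m)\sum_{n=1}^m\varepsilon_s(n)\frac{\Gamma(n+s)\Gamma(n+\kappa-s)}{\Gamma(n)\Gamma(n+1)}.$$
The summand is $s(s-1)n^{\kappa-2}+O(n^{\kappa-3})$. For $\kappa=1$ the sum is therefore $\Psi(s)\log m+O(1)$. For $\kappa<1$ the full series equals
$$(s-1)\,\Gamma(1+s)\,\Gamma(1+\kappa-s)\;{}_2F_1(s,1+\kappa-s;2;1),$$
which is $\Psi(s)$ by Gauss's summation formula. In both cases
$$\Delta_k(m):=\psi(m)/\phi_s(m)-1=\Psi(s)\ell(m)+O(1/m).$$

Set $F_\theta=\phi\prod_{k\in\mathcal V\setminus\{\omega\}}(1+\Delta_k(X_k))$. Then (i) holds. The species whose factors were changed have $\beta_k=0$, so we still have $\mathcal BF_\theta=0$. Products of two or more of the $\Delta_k$ are $O(\mathcal E)$. From (12) and the equation for $\psi$ we obtain
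$$\mathcal L^\omega F_\theta=\phi\sum_{k\in\mathcal V}\kappa\,1_{\omega\ne k}\,\Delta_k+O(\mathcal E),\qquad QF_\theta=\phi\sum_{k\in\mathcal V}(\nu1_{\omega=k}-\kappa)\Delta_k+O(\mathcal E).$$
The terms with $\omega\ne k$ cancel. By (19), the expansion in (ii) holds with
$$h_\theta=(\nu-\kappa)\sum_{k\in\mathcal V}\Psi(s_k)\,1_{\omega=k}\,x_k^{-\kappa}.$$

To average this, note that $(\nu-\kappa)\bar g_k\varrho x_k^{-\kappa}=-D_k(\varrho x_k^{-\kappa})$, and integrate in $\lambda_k$. The function $\varrho x_k^{-\kappa}$ tends to $0$ as $\lambda_k\to+\infty$. As $\lambda_k\to-\infty$ the generalists vanish, so it tends to $\prod_{l\ne k}y_l^{\nu q_l}$ on the face $y_k=0$. Integrating over the remaining coordinates gives $\prod_{l\ne k}\Gamma(\nu q_l)/\Gamma(\nu-\kappa)$. The total mass of $\varrho\,d\lambda$ is $\Phi(u)\prod_l\Gamma(\nu q_l)/\Gamma(\nu)$. The quotient is $1/(B(\kappa,\nu-\kappa)\Phi(u))$, as (9) requires.

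*Proof in case (I), $\kappa\le1$.* Fix $k\in\mathcal V$ and $s=s_k$. The variable $I$ in (7) is bounded below by a positive constant. It is finite almost surely, because
$$\sum_\omega p_\omega(b_\omega-1)=q_k\sum_\omega g_{l\omega}(b_\omega-1)^2>0.$$
Let $\mu(z)=(\mathbb E_\omega I^z)_\omega$ for $\operatorname{Re}z\le0$. If $I_t$ is the same functional of the environment after time $t$, then $\dot I_t=(b_{\omega_t}-1)I_t-1$. Differentiating $\mathbb E_\omega I_t^z$ at $t=0$ gives a recursion of the type introduced by Carmona, Petit and Yor (1997):
$$A(z)\mu(z)=-z\,\mu(z-1). \tag{20}$$

By (17), this continues $\mu$ meromorphically to $\operatorname{Re}z<1+\kappa$. The only possible singularity is a simple pole at $\kappa$, and away from it $\mu$ is bounded on closed vertical strips. Put $r=\lim_{z\to\kappa}(\kappa-z)\mu(z)/\kappa$. Then (17) and (20) give
$$A(\kappa)r=0,\qquad (g_l-g_k)\cdot r=g_l\cdot\mu(\kappa-1)=c_k. \tag{21}$$

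Take $G$ as defined by the series (10). Termwise integration and Gauss's formula give, for $\operatorname{Re}s-1<\operatorname{Re}z<0$,
$$\tilde G(z):=\int_0^\infty G(t)t^{-z-1}dt=\Gamma(-z)\frac{\Gamma(1+s)\Gamma(1+z-s)}{\Gamma(1-s)\Gamma(1+s-z)}.$$
The right side decays exponentially along vertical lines. Let $Y_m$ be a Gamma variable of shape $m$, independent of $I$. Put $\psi(0,\omega)=0$ and, for $m\ge1$,
$$\psi(m,\omega)=\mathbb E_\omega\big[Y_m^s\,G(I/Y_m)\big]=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-1/2}\mu_\omega(z)\,\tilde G(z)\,\phi_{s-z}(m)\,dz. \tag{22}$$
The second equality is Mellin inversion. The first shows that $\psi>0$ for real $s$.

We claim that
$$b_\omega(m\nabla^+-s)\psi+(m\nabla^-+s)\psi+Q\psi=0. \tag{23}$$
Apply this operator to the integrand in (22). Use (13), (20) and the relation $(z+1)\tilde G(z+1)=(s-z)(s-z-1)\tilde G(z)$. The result is $f(z)-f(z+1)$, where
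$$f(z)=-z\,\tilde G(z)\,\mu(z-1)\,\phi_{s-z}(m).$$
Since $f$ is analytic on $|\operatorname{Re}z|\le\frac12$, the integral vanishes, which proves (23).

For $m\ge2$ move the contour in (22) to $\operatorname{Re}z=1+\kappa/2$, using $|\phi_\sigma|\le\phi_{\operatorname{Re}\sigma}$ on the new line. The poles crossed are $0$, $\kappa$ and $1$, and the pole at $0$ contributes $\phi_s$. If $\kappa<1$, then $\kappa\tilde G(\kappa)=\Psi(s)$. If $\kappa=1$ the last two poles merge, and $\tilde G$ has residue $-\Psi(s)$ there. Applying $m\nabla^+-s$ multiplies the integrand by $-z$. We obtain
$$\frac{\psi}{\phi_s}=1+r\Psi(s)\ell(m)+O(1/m),\qquad \frac{(m\nabla^+-s)\psi}{\phi_s}=-\kappa r\Psi(s)\ell(m)+O(1/m). \tag{24}$$

Let $F_\theta$ be $\phi$ with the factor of each $k\in\mathcal V$ replaced by its $\psi(X_k,\omega)$. Then (i) holds. The $\beta_j$ are now bounded, and by (24) both $X_j\nabla_j^-F_\theta$ and $X_j\nabla_j^-\mathcal BF_\theta$ are bounded on $|u|\le R$. So (12) and (4) give
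$$\mathcal L^\omega F_\theta=\sum_j\big[\beta_j(X_j\nabla_j^+-s_j)+(X_j\nabla_j^-+s_j)\big]F_\theta+O(1/N).$$
The remainder and the terms with $j\notin\mathcal V$ are $O(\mathcal E)$, as are products of corrections from two specialists. Add $QF_\theta$ and use (23), (24), (19) and $\beta_k-b_\omega=O(w_k)$. This gives the expansion in (ii) with
$$h_\theta=\sum_{k\in\mathcal V}\Psi(s_k)\,\kappa\,(b_\omega-\beta_k)\,r(\omega)\,x_k^{-\kappa}=\sum_{k\in\mathcal V}\Psi(s_k)\,\mathcal L^0(rx_k^{-\kappa}).$$
Here $b$ and $r$ depend on $k$, and the second equality uses $A(\kappa)r=0$.

In the coordinate $\lambda=\log(x_k/x_l)$ we have $D_\omega=(g_{k\omega}-g_{l\omega})\,d/d\lambda$. The function $\varrho x_k^{-\kappa}=x_l^{\nu-\kappa}$ runs from $1$ to $0$ along the leaf. By (11) and (21),
$$\pi_u\big(\mathcal L^0(rx_k^{-\kappa})\big)=\frac{c_k}{B(\kappa,\nu-\kappa)\,\Phi(u)}.\qquad∎$$

### 4.5 Averaging over the leaves

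**Lemma 3.** *For admissible $\theta$ there are martingales $\mathcal M^N$ such that*
$$\mathbb E\sup_{t\le T}\Big|F_\theta\big((X,\omega)_{tt_N\wedge\tau_R}\big)-\int_0^{t\wedge(\tau_R/t_N)}\Lambda(U^N_r,\theta)\,e^{\theta\cdot U^N_r}dr-\mathcal M^N_t\Big|\to0.$$

*Proof.* Let $\mathcal M^N$ be the stopped Dynkin martingale of $F_\theta$, started at the initial value of $F_\theta$. Put $\hat h=e^{\theta\cdot u}(h_\theta-\Lambda(u,\theta))$. Let $\Pi^N_t$ be the occupation measure of $(x,\omega)$ up to time $tt_N\wedge\tau_R$, divided by $t_N$. By Lemma 2 and (18), it suffices to show that $\sup_{t\le T}|\Pi^N_t(\hat h)|\to0$ in $L^1$. We use the occupation measure method of Kurtz (1992).

Fix $t$. By Lemma 1 and (16), the random measures $\Pi^N_t$ are tight on the open simplex times the set of states. For smooth compactly supported $f$ we have $\mathcal Lf=\mathcal L^0f+O(1/N)$, and the Dynkin martingale of $f$ has variance $O(t_N)$. Hence $\Pi^N_t(\mathcal L^0f)\to0$ in probability.

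Using a countable dense family of $f$ and Echeverría's theorem, every limit point is almost surely an invariant measure for $\mathcal L^0$. Since $u$ is conserved, Proposition 1 shows that it is a mixture of the $\pi_u$. It therefore annihilates $\hat h$. The bound $\langle|\hat h|^{1+\epsilon}\rangle\lesssim t_N$ allows us to truncate $\hat h$, so $\Pi^N_t(\hat h)\to0$ in $L^1$.

By Hölder's inequality, the same bound controls the modulus of continuity of $t\mapsto\Pi^N_t(\hat h)$. This makes the convergence uniform in $t$. ∎

### 4.6 Proof of Theorem 1

Write $f_\theta(u)=e^{\theta\cdot u}$ and $f_\theta(\dagger)=0$.

**Part (a).** We first show that for every fixed $L$,
$$\mathbb P\big(\min_jX_j\le L\text{ at some time in }[0,Tt_N\wedge\tau_R]\big)\to0. \tag{25}$$
A step of $X_j$ from $L+1$ to $L$ has rate at most $(L+1)1_{X_j=L+1}$. This is $O(\mathcal E)$ if $\kappa>1$, or if $j\notin\mathcal V$, or if (P) holds and $\omega=j$. By (18), such steps have vanishing probability.

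In the remaining situations $\kappa=1$, and we take $\theta=0$. Then $\psi(m)=m/(m+1)$ in case (P), and $G(t)=1-e^{-1/t}$ in case (I). So $0\le F_0\le1$, and $F_0\le1-c$ just after the step, with $c>0$ depending on $L$. Since $\Lambda(u,0)=0$, Lemma 3 gives $\mathbb E[1-F_0]\to0$ at any stopping time bounded by $Tt_N\wedge\tau_R$. This proves (25).

By (25), the largest jump of the stopped process $Z^N=U^N_{\cdot\wedge(\tau_R/t_N)}$ on $[0,T]$ tends to zero in probability. Also, for imaginary $\theta$ we may replace $F_\theta$ by $f_\theta(Z^N)$ in Lemma 3. For stopping times $\sigma\le\sigma'\le(\sigma+\delta)\wedge T$, optional sampling gives
$$\mathbb E\big[f_{-\theta}(Z^N_\sigma)\big(f_\theta(Z^N_{\sigma'})-f_\theta(Z^N_\sigma)\big)\big]=O(\delta)+o(1). \tag{26}$$
So the characteristic functions of these increments tend to $1$ as $N\to\infty$ and $\delta\to0$. Tightness follows from the criterion of Aldous (1978).

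Every limit is continuous and solves the martingale problem for $\Lambda$ until it reaches $|u|=R$. This problem has a unique solution, since it comes from a stochastic differential equation with smooth coefficients. Apply this with $R+1$ in place of $R$. Each coordinate of $U$ has a positive diffusion coefficient, so $U$ crosses the level $|u|=R$ as soon as it reaches it. Stopping there is thus almost surely a continuous operation, and (a) follows.

**Part (b).** For real admissible $\theta$, (6) shows that $\Lambda\le0$. Apply Lemma 3 and Lemma 2(i) with $\theta$ equal to $\pm\epsilon$ times each unit vector. This gives
$$\limsup_N\mathbb P(\tau_R<\tau^e,\ \tau_R\le Tt_N)\lesssim e^{-\epsilon R}, \tag{27}$$
with a constant independent of $R$ and $T$. By Lemma 1 and (16), the expected deleted time before $Tt_N\wedge\tau_R$ is $O(t_NN^{-\kappa/4})$.

Fix an imaginary $\theta$. Choose $R=R_N\to\infty$ so slowly that Lemma 3 still holds, the expected deleted time is $o(t_N)$, and the deleted times contribute $o(1)$ in $L^1$ to the integral in Lemma 3. By (27), with probability tending to one, $\tau_{R_N}$ does not precede $\tau^e\wedge Tt_N$.

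At retained times $F_\theta=f_\theta(u)+o(1)$ uniformly, by Lemma 2(i). The deletion is a time change by stopping times. Hence, for each fixed $R'$, the process
$$f_\theta(\hat U^N_t)-\int_0^t\Lambda(\hat U^N_r,\theta)f_\theta(\hat U^N_r)\,dr,$$
stopped when $\hat U^N$ leaves $\{|u|<R'\}$, is within $o(1)$ of a martingale in $L^1$, uniformly on $[0,T-1]$. This stopped process is bounded, so the exceptional events do not affect the estimate.

It follows that (26) holds for the stopped $\hat U^N$. The case $\theta=0$ controls jumps to $\dagger$. Together with the compact containment given by (27), this proves that $\hat U^N$ is tight.

Let $Z$ be a limit point. For all but countably many $R'$, stopping at $R'$ is almost surely continuous at $Z$. So $f_\theta(Z_t)-\int_0^t\Lambda(Z_r,\theta)f_\theta(Z_r)\,dr$ is a local martingale.

Run $Z$ in the clock $\int dr/(B(\kappa,\nu-\kappa)\Phi(Z_r))$, with $\Phi(\dagger)=1$, and call the result $\tilde\xi$. This clock is finite at finite times, and it tends to infinity because $\Phi\le1$. By (9),
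$$f_\theta(\tilde\xi_t)\exp\Big(-t\sum_{k\in\mathcal V}c_k\Psi(s_k)\Big)$$
is a local martingale. It is bounded on bounded intervals, so it is a martingale. As this holds for all imaginary $\theta$, $\tilde\xi$ is the killed Lévy process $\xi$. Thus $Z$ has the law of $U$.

Since $\dagger$ is isolated and absorbing, the lifetimes converge jointly with the paths. The lifetime of $U$ is finite and the deleted time is negligible, so $\tau^e/t_N$ has the same limit. In particular it is tight, and we may let $T\to\infty$ in the estimates above. Then (27) shows that $\sup_{t<\tau^e}|u|$ is tight. Finally, a species $j\notin\mathcal V$ is lost at rate at most $1_{X_j=1}\le\mathcal E$, so (18) gives the last assertion. ∎

### 4.7 Proof of Theorem 2

**Step 1: the last two species.** Suppose that $\nu=\nu_N$ is bounded and $\nu\log N\to\infty$. We show that $M$ fixes with probability tending to one, uniformly over states with $H=0$ and $M\ge N^{1/3}$. Constants in this step do not depend on $\nu$.

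Since $q<3/4$, we can choose $b,b'$ with $\max(2q-1,0)<b<b'<2(1-q)$. We have $\beta_C\le2$ in state **c** and $\beta_C=0$ in state **h**. The matrix
$$\begin{pmatrix}-b-(1-q)&1-q\\ q&b-q\end{pmatrix}$$
has determinant $-b(b-2q+1)<0$. It therefore has a positive eigenvalue with a positive eigenvector $r$. By (15), the bounded function $V=r(\omega)\chi_{\nu b}(C)$ satisfies $\mathcal LV\gtrsim\nu N^{-\nu b}$ before the fixation time $\tau^f$. Hence
$$\nu\,\mathbb E\tau^f\lesssim N^{\nu b}.$$

Next let $W=\chi_{\nu b'}(M)$ in state **c** and $W=\eta\chi_{\nu b'}(M)$ in state **h**. In state **c** we have $\beta_M\ge\frac12$. Since $b'/2<1-q$, (15) gives $\mathcal LW\le0$ there for $M>L$, if $\eta$ is small and $L$ is large. In state **h** we have $\beta_M=N/M$, so for $M>L$,
$$\mathcal LW\le\nu W\Big[b'\Big(1-\frac N{2M}\Big)+\frac q\eta\Big].$$
This is negative unless $M\gtrsim N$. Thus $\mathcal LW\le O(\nu N^{-\nu b'})$ whenever $M>L$. By Dynkin's formula, the probability that $M$ reaches $L$ is
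$$\lesssim N^{-\nu b'/3}+N^{-\nu(b'-b)}\to0.$$
Since $q>1/4$, the same holds with $C$ and $H$ exchanged.

While all species are present and $u\ge-R$, we have $M\ge e^{-R}\sqrt{C+H-1}$, so $M\gtrsim\sqrt N$. Consequently, on the event that $u\ge-R$ just before $\tau^e$, the generalist fails to fix with vanishing probability.

**Step 2: large $u$.** In Steps 2 and 3, constants do not depend on $R$. While all species are present, $\beta_j/N\le\frac23$. With $\theta=-\frac12$ we have $\phi\asymp e^{-u/2}$, and (14) gives
$$\mathcal L\phi\le\phi\Big(\frac3M-\frac1{16C}-\frac1{16H}\Big)\le\frac\phi M\Big(3-\frac{e^u}8\Big). \tag{28}$$
This is negative for $u\ge4$. Starting from $u\ge R$, the probability that $u$ falls below $4$ before $\tau^e$ is therefore $O(e^{-R/2})$.

**Step 3: very negative $u$, for $\kappa>1$.** Start from $u\le-R$, with $C$ and $H$ tending to infinity. Let $\sigma$ be the minimum of $\tau^e$, the time $e^{-R/4}N$, and the first time that $u>-R/2$. With $\theta=\frac12$ we have $\phi\asymp e^{u/2}$, and (14) gives
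$$\mathcal L\phi\le\phi\Big(\frac1C+\frac1H-\frac1{12M}\Big).$$
Before $\sigma$ we have $\phi\lesssim e^{-R/4}$. Since $M\le e^uN$, we also have $\phi/M\gtrsim e^{R/4}/N$. Lemma 1, applied with $\gamma_k=1$ and the bound $u\le0$, gives
$$\mathbb E\int_0^\sigma\Big(\frac1C+\frac1H\Big)dt\lesssim e^{-R/4}+o(1).$$
This integral also bounds the probability that a specialist is lost at $\sigma$. Dynkin's formula yields
$$\mathbb E\phi(X_\sigma)+e^{R/4}\,\mathbb E\sigma/N\lesssim e^{-R/2}+o(1).$$
By Markov's inequality, exceeding $-R/2$ and reaching the time limit each have probability $O(e^{-R/4})+o(1)$. So $M$ is lost first with probability $1-O(e^{-R/4})-o(1)$.

**Part (a).** By (5), $U$ has generator $(v_M+\frac14v_S)f''+(\frac12v_S-v_M)f'$, so $S'$ is its scale density. We have $v_S\ge2e^uv_M$ and $v_M\ge e^{-u}$, and by (3) $v_S$ is bounded for $u\le0$. Hence $S''/S'$ tends to $-2$ at $+\infty$ and to $1$ at $-\infty$, and $S'$ is integrable.

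By Theorem 1(a), the probability of leaving $(-R,R)$ at the upper end tends to $\int_{-R}^{u_0}S'/\int_{-R}^RS'$. By (25), all counts at the exit time tend to infinity in probability. Apply Steps 1–3 and let $R\to\infty$.

**Part (b).** For $\kappa<1$, combine Theorem 1(b) with Step 1. For $\kappa=1$, $U$ is a time change of a Brownian motion with positive drift. The probability that it leaves $(-R,R)$ at the upper end tends to one as $R\to\infty$, and Steps 2 and 1 apply.

Now let $\nu_N\to0$. An interval of length $2\log N$ contains no redrawing with probability $N^{-2\nu_N}=N^{-o(1)}$. In such an interval one specialist has no births, so all three species survive it with probability at most $1/N$. Hence $\mathbb P(\tau^e\le N^{1/4})\to1$.

While $u\ge-R$, (28) bounds $\mathcal L\phi$ by $N^{-1/2}$ times a constant depending on $R$. So $u$ falls below $-R$ before $\tau^e\wedge N^{1/4}$ with probability $O(e^{-R/2})+o(1)$. Apply Step 1 and let $R\to\infty$.

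**Part (c).** Suppose the initial state is **c**. For every fixed $T$, it lasts beyond time $T\log N$ with probability tending to one. In this state $C$ steps up at least twice as fast as it steps down, so with probability tending to one it stays above half its initial value. While it does so,
$$\mathcal L^{\mathbf c}(N-C)\le-\frac{C}{2N}(N-C)\le-c\,(N-C).$$
Thus $\mathbb P(C_{T\log N}<N)\le N^{1-cT}+o(1)$, which tends to zero for large $T$. ∎
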